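# A short proof of the equivalence of Hölder tilt-stability and stable Hölder weak sharp minimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng proved that, for a proper lower semicontinuous function $f$ on a Banach space, four notions of a Hölder stable local minimizer coincide: tilt-stability, stable growth, and the weak version of each. At a local minimizer, all four follow from the Hölder strong metric regularity of $\partial f$. When $f$ is convex, they are equivalent to this regularity, to the Hölder metric regularity of $\partial f$, and to the Hölder smoothness of the conjugate near $0$. We give a short proof of the whole theorem. The four notions are compared through one elementary inequality, without conjugates, completeness or semicontinuity. The nontrivial passage from subdifferentials to minimizers is one application of Ekeland's principle to a penalized function.

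*MSC:* 90C31, 49K40, 49J52

*Keywords:* Stable Hölder weak sharp minimizer; Hölder tilt-stability; Hölder metric regularity; Ekeland's variational principle

## 1. Introduction

Let $X$ be a real Banach space, let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and fix $\bar x\in\operatorname{dom}f$. We write $B_X(\bar x,r)$ and $B_X[\bar x,r]$ for open and closed balls. The letters $u,v,h$ denote elements of $X^*$. The tilted functions and their local solution sets are
$$
f_u:=f-\langle u,\cdot\rangle,\qquad S_r(u):=\operatorname*{arg\,min}_{B_X[\bar x,r]}f_u .
$$
Throughout, $p\in(0,+\infty)$, $q:=\frac{1+p}{p}$, and $d(x,\emptyset):=+\infty$.

There are two usual ways to say that a minimizer withstands small tilts. One asks that $f_u$ grow away from its minimizers at a rate independent of $u$ (cf. [3]). The other, due to Poliquin and Rockafellar [10], asks for Lipschitz dependence of the minimizer on $u$. Zheng and Ng [11,12] introduced the following Hölder versions. In the weak ones, the minimizers are not assumed to be isolated.

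**Definition 1.1.** The point $\bar x$ is

(a) a *stable $q$-order sharp minimizer* of $f$ if there are $r,\delta,\kappa>0$ and points $x_u\in B_X(\bar x,r)$, with $x_0=\bar x$, such that
$$
\kappa\|x-x_u\|^q\le f_u(x)-f_u(x_u)\qquad\forall (x,u)\in B_X(\bar x,r)\times B_{X^*}(0,\delta);\tag{1.1}
$$

(b) a *stable $q$-order weak sharp minimizer* of $f$ if there are $r,\delta,\kappa>0$ such that $\bar x\in S_r(0)$ and
$$
\kappa\, d(x,S_r(u))^q\le f_u(x)-\inf_{B_X[\bar x,r]}f_u\qquad\forall (x,u)\in B_X(\bar x,r)\times B_{X^*}(0,\delta).\tag{1.2}
$$

Taking $x=\bar x$ shows that $x_u\in\operatorname{dom}f$ in (a) and that $S_r(u)\ne\emptyset$ in (b).

**Definition 1.2.** The point $\bar x$ is

(a) a *tilt-stable $p$-order minimizer* of $f$ if there are $r,\delta,L>0$ and points $M(u)\in S_r(u)$, with $M(0)=\bar x$, such that
$$
\|M(u)-M(v)\|\le L\|u-v\|^p\qquad\forall u,v\in B_{X^*}(0,\delta);\tag{1.3}
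$$

(b) a *tilt-stable $p$-order weak minimizer* of $f$ if there are $r,\delta,L>0$ and a neighborhood $V$ of $\bar x$ such that $\bar x\in S_r(0)$ and
$$
d(x,S_r(v))\le L\|u-v\|^p\qquad\forall u,v\in B_{X^*}(0,\delta),\ \forall x\in S_r(u)\cap V.\tag{1.4}
$$

In [12], (1.4) is written as the inclusion $S_r(u)\cap V\subset S_r(v)+L\|u-v\|^pB_X[0,1]$. The two forms agree up to doubling $L$.

For $p=1$, the links between growth, tilt-stability and regularity of $\partial f$ were developed in [1,6,9], among others. The main theorem of [12], Theorem 4.3 there, treats every $p$. It says that the four notions above coincide, and it relates them to the regularity of $\partial f$ and, for convex $f$, to the smoothness of $f^*$. Its proof first obtains uniqueness of the tilted minimizers by differentiating a localized conjugate. It then imports the isolated case from [11], which rests on duality for smooth conjugate functions.

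Zheng and Zhu [13] extended the theory to more general moduli. For tilt-stability they use a variant of Kenderov's single-valuedness theorem [8] and estimates for conjugates. To pass from strong regularity to growth, they use an error bound lemma twice, together with a further application of Ekeland's principle. More recently, Domínguez Corella and Lê [5] derived growth at one fixed minimizer directly from the behavior of the tilted minimizers, by means of a norming functional.

This paper reproves the theorem of [12] in full, as Theorem 4.1 below. There are two simplifications.

- The argument of [5] can be run at every tilted minimizer, and it needs only the distance estimate (1.4). It therefore leads straight from weak tilt-stability to (1.1). Uniqueness is a consequence and needs no separate proof.
- A small penalty, which turns out to vanish at the relevant points, shows that a continuous branch containing all nearby stationary points consists of minimizers. This handles both the strong regularity of $\partial f$ and the smoothness of $f^*$, with no preliminary growth estimate.

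No error bound theorem, biconjugate or single-valuedness theorem is needed, and no result of [5,11,12,13] is assumed. Section 2 lists the textbook facts that we use. Section 3 compares the four notions, and Section 4 proves the full theorem.

## 2. Preliminaries

Since $f_u=f_v+\langle v-u,\cdot\rangle$, we have, for $x,y\in\operatorname{dom}f$,
$$
f_v(x)\le f_v(y)\quad\Longrightarrow\quad f_u(x)-f_u(y)\le\langle v-u,x-y\rangle .\tag{2.1}
$$

We denote by $\partial f$ the Clarke–Rockafellar subdifferential. If $f$ is convex, then $v\in\partial f(x)$ exactly when $x$ minimizes $f_v$ on $X$. The only other property of $\partial f$ that we need is the standard first-order condition, that is, Fermat's rule combined with the sum rule for a Lipschitz summand (see [4, Sections 2.1, 2.4 and 2.9]).

**Lemma 2.1.** *Let $g:X\to\mathbb R$ be Lipschitz with constant $\lambda\ge0$, and let $z\in\operatorname{dom}f$ be a local minimizer of $f_u+g$. Then some $v\in\partial f(z)$ satisfies $\|v-u\|\le\lambda$.*

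We use Ekeland's principle [7] in the following form.

**Lemma 2.2.** *Let $K\subset X$ be closed, and let $F:K\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, bounded below, and finite at $\bar x\in K$. For each $\varepsilon>0$ there is $z\in K$ that satisfies $F(z)\le F(\bar x)$ and minimizes $F+\varepsilon\|\cdot-z\|$ on $K$.*

The mapping $\partial f$ is *$p$-order metrically regular* at $\bar x$ for $0\in\partial f(\bar x)$ if there are $\tau,\gamma>0$ such that
$$
d(x,(\partial f)^{-1}(v))\le\tau\, d(v,\partial f(x))^p\qquad\forall(x,v)\in B_X(\bar x,\gamma)\times B_{X^*}(0,\gamma).\tag{2.2}
$$
It is *$p$-order strongly metrically regular* there if, in addition, for some $\eta>0$ the set $(\partial f)^{-1}(v)\cap B_X(\bar x,\eta)$ is a singleton for every $v\in B_{X^*}(0,\gamma)$.

The conjugate $f^*(u):=-\inf_Xf_u$ is *$C^{1,p}$-smooth* on an open set if it is finite and Fréchet differentiable there, and $\nabla f^*$ is Hölder continuous of order $p$ there. A priori, $\nabla f^*$ takes its values in $X^{**}$. We regard $X$ as a closed subspace of $X^{**}$.

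## 3. Stable Hölder growth and Hölder tilt-stability

In this section $X$ may be any normed space, and $f:X\to\mathbb R\cup\{+\infty\}$ any function finite at $\bar x$.

The first lemma turns stability into growth. It is essentially [5, Lemma 2.4 and Theorem 4.1(i)], centered at a tilted minimizer.

**Lemma 3.1.** *Let $r,\sigma,L>0$ satisfy $r\le L\sigma^p$, and let $a\in S_r(u)$. Suppose that $d(a,S_r(v))\le L\|v-u\|^p$ whenever $\|v-u\|\le\sigma$. Then*
$$
\tfrac12(2L)^{-1/p}\|x-a\|^q\le f_u(x)-f_u(a)\qquad\forall x\in B_X[\bar x,r].
$$

**Proof.** We may assume that $x\in\operatorname{dom}f$ and $\rho:=\|x-a\|>0$. By the Hahn–Banach theorem, there is $h$ with $\|h\|=1$ and $\langle h,x-a\rangle=\rho$. Put $t:=(\rho/(2L))^{1/p}$ and $v:=u+th$. Since $\rho\le2r$, we have $t\le\sigma$.

Each $y\in S_r(v)$ satisfies $f_u(a)\le f_u(y)$ and $f_v(y)\le f_v(x)$. So (2.1) gives
$$
f_u(x)-f_u(a)\ge f_u(x)-f_u(y)\ge t\langle h,x-y\rangle\ge t(\rho-\|y-a\|).
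$$
As $d(a,S_r(v))\le Lt^p=\rho/2$, the supremum of the right side over $y$ is at least $t\rho/2=\frac12(2L)^{-1/p}\rho^q$. ∎

The second lemma goes the other way. It is the usual comparison of two minimizers (cf. [6, Proposition 2.2] and [12, Theorem 4.2]).

**Lemma 3.2.** *Let $\kappa>0$, $x\in\operatorname{dom}f$ and $\emptyset\ne A\subset\operatorname{dom}f$. Suppose that every $y\in A$ satisfies*
$$
f_v(x)\le f_v(y)\quad\text{and}\quad\kappa\, d(x,A)^q\le f_u(x)-f_u(y).
$$
*Then $d(x,A)\le\kappa^{-p}\|u-v\|^p$.*

**Proof.** By (2.1), $\kappa\, d(x,A)^q\le\|u-v\|\,\|x-y\|$ for all $y\in A$. Take the infimum over $y$ and use $q-1=1/p$. ∎

**Theorem 3.1.** *Let $X$ be a normed space and let $f:X\to\mathbb R\cup\{+\infty\}$ be finite at $\bar x$. The following are equivalent:*

(i) *$\bar x$ is a tilt-stable $p$-order weak minimizer of $f$;*

(ii) *$\bar x$ is a tilt-stable $p$-order minimizer of $f$;*

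(iii) *$\bar x$ is a stable $q$-order weak sharp minimizer of $f$;*

(iv) *$\bar x$ is a stable $q$-order sharp minimizer of $f$.*

**Proof.** *Each of* (i) *and* (ii) *implies both* (iii) *and* (iv). After decreasing $\delta$, we can choose points $x_u\in S_r(u)\cap B_X(\bar x,r)$, with $x_0=\bar x$, such that
$$
d(x_u,S_r(v))\le L\|u-v\|^p\qquad\forall u,v\in B_{X^*}(0,\delta).
$$
Under (ii), take $x_u=M(u)$. Under (i), (1.4) gives $d(\bar x,S_r(u))\le L\|u\|^p$. Hence $S_r(u)$ meets $V\cap B_X(\bar x,r)$ for small $u$, and we take $x_u$ in this intersection.

Increase $L$ so that $r\le L(\delta/2)^p$, and put $\kappa:=\frac12(2L)^{-1/p}$. Lemma 3.1, with $\sigma=\delta/2$ and $a=x_u$, yields
$$
\kappa\|x-x_u\|^q\le f_u(x)-f_u(x_u)\qquad\forall(x,u)\in B_X[\bar x,r]\times B_{X^*}(0,\delta/2).
$$
This gives (iv). It also gives (iii), because $x_u\in S_r(u)$.

(iii)⇒(i). Let $u,v\in B_{X^*}(0,\delta)$ and $x\in S_r(v)\cap B_X(\bar x,r)$. By (1.2), Lemma 3.2 applies with $A=S_r(u)$, so $d(x,S_r(u))\le\kappa^{-p}\|u-v\|^p$. This is (1.4) with $V=B_X(\bar x,r)$.

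(iv)⇒(ii). By (1.1), Lemma 3.2 applies with $x=x_v$ and $A=\{x_u\}$. Thus
$$
\|x_u-x_v\|\le\kappa^{-p}\|u-v\|^p\qquad\forall u,v\in B_{X^*}(0,\delta).\tag{3.1}
$$
For small $u$, the point $x_u$ therefore lies in $B_X[\bar x,r/2]$, and hence in $S_{r/2}(u)$. Take $M(u)=x_u$. ∎

## 4. Hölder tilt-stability and Hölder metric regularity

From now on $X$ is a Banach space and $f$ is proper and lower semicontinuous.

The next proposition identifies stationary points as minimizers. Applying Ekeland's principle on a ball for this purpose is standard (cf. [13, Theorem 3.3]). The difficulty is to keep the resulting points off the boundary of the ball. We do this with a distance penalty, a familiar device (cf. [4, Section 2.4]).

**Proposition 4.1.** *Let $\bar x\in\operatorname{dom}f$ be a local minimizer of $f$, and let $\eta,\delta>0$. Let $M:B_{X^*}(0,\delta)\to X^{**}$ be a norm-continuous mapping such that*
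$$
x\in B_X(\bar x,\eta),\quad v\in\partial f(x),\quad\|v\|<\delta\quad\Longrightarrow\quad x=M(v).\tag{4.1}
$$
*Then $M(0)=\bar x$, and there are $r,\alpha>0$ such that $M(u)\in S_r(u)$ whenever $\|u\|<\alpha$.*

**Proof.** Since $0\in\partial f(\bar x)$, we have $M(0)=\bar x$. Choose $r\in(0,\eta/2)$ such that $\bar x$ minimizes $f$ on $K:=B_X[\bar x,2r]$. Then choose $\alpha\in(0,\delta/4)$ such that $\|M(v)-\bar x\|<r$ whenever $\|v\|<4\alpha$. Fix $u$ with $\|u\|<\alpha$, and put
$$
F:=f_u+2\alpha\, d(\cdot,B_X[\bar x,r]).
$$
This function is lower semicontinuous and bounded below on $K$. For $\varepsilon\in(0,\alpha)$, Lemma 2.2 provides $z_\varepsilon\in K$ such that $F(z_\varepsilon)\le F(\bar x)$ and
$$
F(z_\varepsilon)\le F(x)+\varepsilon\|x-z_\varepsilon\|\qquad\forall x\in K.\tag{4.2}
$$

If $\|x-\bar x\|=2r$, then $F(x)-F(\bar x)\ge 2\alpha r-2r\|u\|>0$. So $z_\varepsilon$ is interior to $K$. By (4.2) and Lemma 2.1, some $v\in\partial f(z_\varepsilon)$ satisfies $\|v-u\|\le2\alpha+\varepsilon$. Then $\|v\|<4\alpha$, and (4.1) gives $z_\varepsilon=M(v)\in B_X(\bar x,r)$.

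The penalty therefore vanishes near $z_\varepsilon$, and Lemma 2.1 now gives $v_\varepsilon\in\partial f(z_\varepsilon)$ with $\|v_\varepsilon-u\|\le\varepsilon$. Hence $z_\varepsilon=M(v_\varepsilon)\to M(u)$ as $\varepsilon\downarrow0$. In particular, $M(u)\in B_X[\bar x,r]$.

For $x\in B_X[\bar x,r]$, (4.2) reads $f_u(z_\varepsilon)\le f_u(x)+\varepsilon\|x-z_\varepsilon\|$. Lower semicontinuity gives $f_u(M(u))\le f_u(x)$. ∎

We can now prove [12, Theorem 4.3].

**Theorem 4.1** (Zheng and Ng). *Let $f$ be a proper lower semicontinuous function on a Banach space $X$, let $\bar x\in\operatorname{dom}f$ be a local minimizer of $f$, and let $p>0$ and $q=\frac{1+p}{p}$. To statements* (i)–(iv) *of Theorem 3.1 add the following:*

(v) *$\partial f$ is $p$-order metrically regular at $\bar x$ for $0$;*

(vi) *$\partial f$ is $p$-order strongly metrically regular at $\bar x$ for $0$;*

(vii) *$f^*$ is $C^{1,p}$-smooth on a neighborhood of $0$.*

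*Then* (i)⇔(ii)⇔(iii)⇔(iv)⇐(vi)⇒(v). *If $f$ is convex, all seven statements are equivalent.*

**Remark.** Without convexity, (iv) does not imply (vi), and (v) does not imply (iii); see [6, Example 3.4] and the last example of [12]. Our proof of (vii)⇒(ii) recovers, in the present setting, the classical fact that the Fréchet derivative of $f^*$ lies in $X$ (cf. [2]). The final estimate below is the standard one, used also in [12, Theorem 4.1].

**Proof of Theorem 4.1.** Theorem 3.1 gives the equivalence of (i)–(iv), and (vi)⇒(v) holds by definition.

*Step 1:* (vi)⇒(ii), *and* (v)⇒(i) *for convex $f$.* Assume (2.2). Fix $r\in(0,\gamma)$, with $r<\eta$ in case (vi). Fix $\delta\in(0,\gamma)$ with $\tau(2\delta)^p<r/2$, and put
$$
G(u):=(\partial f)^{-1}(u)\cap B_X[\bar x,r].
$$
Let $u,v\in B_{X^*}(0,\delta)$ and $x\in G(u)\cap B_X(\bar x,r/2)$. By (2.2), $d(x,(\partial f)^{-1}(v))\le\tau\|u-v\|^p<r/2$. Points outside $B_X[\bar x,r]$ are farther than $r/2$ from $x$, so
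$$
d(x,G(v))\le\tau\|u-v\|^p<r/2.\tag{4.3}
$$
The choice $(x,u)=(\bar x,0)$ shows that $G(v)$ meets $B_X(\bar x,r/2)$.

If (vi) holds, then $G(v)$ consists of one point $M(v)\in B_X(\bar x,r/2)$. The mapping $M$ satisfies (1.3) by (4.3), and it satisfies (4.1) with $r$ in place of $\eta$. Proposition 4.1 gives (ii).

If $f$ is convex, then $G(v)$ is the set of global minimizers of $f_v$ in $B_X[\bar x,r]$. Being nonempty, it equals $S_r(v)$. So (4.3) gives (i), with $V=B_X(\bar x,r/2)$.

*Step 2:* (vii)⇒(ii) *for convex $f$.* Let $f^*$ be $C^{1,p}$-smooth on $B_{X^*}(0,\delta)$. If $v\in\partial f(x)$ and $\|v\|<\delta$, then the affine minorant $\langle\cdot,x\rangle-f(x)$ of $f^*$ touches $f^*$ at $v$. Hence $x=\nabla f^*(v)$. Thus $M=\nabla f^*$ satisfies (4.1) as well as (1.3), and Proposition 4.1 gives (ii).

*Step 3:* (iv)⇒(vi) *and* (iv)⇒(vii) *for convex $f$.* Assume (1.1) and let $\|u\|<\delta$. A strict local minimizer of a convex function is its only global minimizer, so $(\partial f)^{-1}(u)=\{x_u\}$. For $x\in B_X(\bar x,r)$ and $v\in\partial f(x)$, Lemma 3.2 with $A=\{x_u\}$ gives
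$$
\|x-x_u\|\le\kappa^{-p}\|u-v\|^p.
$$
Taking the infimum over $v\in\partial f(x)$ proves (vi), with $\tau=\kappa^{-p}$, $\gamma=\min\{r,\delta\}$ and $\eta=r$.

Finally, $f^*(u)=-f_u(x_u)$. For $u,v\in B_{X^*}(0,\delta)$ it follows that
$$
f^*(v)-f^*(u)-\langle v-u,x_u\rangle=f_v(x_u)-f_v(x_v).
$$
The right side is nonnegative. By (2.1) and (3.1), it is at most
$$
\langle u-v,x_u-x_v\rangle\le\kappa^{-p}\|u-v\|^{1+p}.
$$
So $f^*$ is Fréchet differentiable at $u$ with $\nabla f^*(u)=x_u$, and (3.1) gives (vii). ∎
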